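# Exact Competitive Ratios for Feedback Optimization under Inflow That Never Settles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady-state optimization of a contractive nonlinear plant whose random operating condition changes too fast for the plant to settle. Existing regret bounds are then linear in the horizon. We ask instead by what factor a controller must exceed the optimal steady-state cost if it sees the plant and its linearizations only along the realized trajectory. For quadratic state costs, we determine this factor exactly. Let $\rho$ be the contraction factor, let $\lambda\le0$ be the bottom of the spectrum of the inflow's transition operator, and set $\cosh\eta=(1-\rho^2\lambda)/(1-\rho^2)$. The minimax factor is $e^{4\eta}$ for general plants, $\cosh^2(\eta+\operatorname{artanh}\rho)$ for plants with additive inputs, and $\cosh^2\eta$ for affine steady-state maps with known sensitivity. Arbitrary inflow corresponds to $\lambda=-1$, and independent or autoregressive wind to $\lambda=0$. The last two factors are attained by projected gradient updates, whereas stochastic sequential feedback optimization has no finite factor.

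**Index Terms.** Feedback optimization, stochastic inflow, competitive ratio, contractive systems.

## I. Introduction

Feedback optimization steers a plant toward an efficient steady state by using measured outputs in place of steady-state outputs. This substitution is accurate when the operating condition varies slowly. In a wind farm, however, the inflow keeps fluctuating while the wakes are still adjusting.

Huang and Grammatico [1] extended sequential feedback optimization [2] to random operating conditions $\theta_t$. Their algorithm, S2FO, linearizes the plant at each realized operating point. Its regret bound contains an additive term proportional to $V_T=\sum_t\mathbb E|\theta_{t+1}-\theta_t|$. For the independent samples assumed there, Jensen's inequality gives
$$\mathbb E|\theta_{t+1}-\theta_t|\ge\mathbb E|\theta_{t+1}-\mathbb E\theta_t|\ge\tfrac12\mathbb E|\theta_{t+1}-\mathbb E\theta_{t+1}|.$$
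The bound is therefore sublinear only if the fluctuations vanish on average.

Other recent guarantees have related restrictions. The direct-search bounds in [3] are additive in the drift and the transient error. The stochastic plant in [4] has a steady state that does not depend on the noise. The estimator design in [5] removes timescale separation for linear time-invariant plants, using a dynamic model and assuming constant disturbances.

This leads to the following question. *If the plant never settles, can feedback still guarantee a fixed multiple of the optimal steady-state cost, and what is the smallest multiple?* Our contributions are as follows.

- We prove multiplicative guarantees with no term in $V_T$. For nonlinear plants with additive inputs, a gradient update achieves its guarantee globally, even when the steady-state cost is nonconvex.
- We prove matching lower bounds for all controllers, including randomized ones that receive derivatives of every order along the trajectory. The inflow enters the ratios through the bottom of its spectrum. Its mixing rate affects only lower-order terms.
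- We show that S2FO has no finite ratio, even on a scalar linear plant with i.i.d. inflow.

## II. Problem Formulation and Algorithm

As in the analysis of [1], the state is measured and evolves according to
$$x_{t+1}=f(x_t,u_t,\theta_t),\qquad u_t\in\mathcal U,\tag{1}$$
where $\mathcal U\subset\mathbb R^p$ is compact and convex. The inflow $(\theta_t)_{t\ge0}$ is exogenous, and $x_1$ may depend on $\theta_0$. We write $|\cdot|$ for Euclidean and operator norms.

### A. Steady-State Cost and Inflow Model

**Assumption 1.** The map $f$ is continuously differentiable and $\rho$-Lipschitz in $x$, with $\rho\in(0,1)$. Let $h(u,\theta)$ be the fixed point of $f(\cdot,u,\theta)$. The quantities $|h|$, $|\nabla_uh|$, $|\nabla_uf|$ and $|x_1|$ are at most $M$.

The steady-state cost is
$$\tilde J(u,\theta)=R(u)+|h(u,\theta)|^2,$$
where $R\ge0$ is convex and continuously differentiable. A nonzero target state is handled by translation. For independent samples, $\mathbb E\tilde J(u_t,\theta_t)$ equals the quantity $\mathbb EF_t(u_t)$ studied in [1].

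**Assumption 2.** One of the following holds.

- **(A)** The inflow is arbitrary. In this case we set $\lambda=-1$.
- **(M)** We have $\theta_t=m_t+\sigma_t\xi_t$, where $m_t,\sigma_t$ are deterministic and $(\xi_t)$ is a stationary reversible Markov chain with law $\pi$. Its transition operator $P$ has $L^2(\pi)$ spectrum in $[\lambda,1]$, where $-1\le\lambda<1$, and $\beta(k):=\int\|P^k(\xi,\cdot)-\pi\|_{\rm TV}\,\pi(d\xi)\to0$.

Case (M) has the form of [1, Example 1]. It holds with $\lambda=0$ for i.i.d. fluctuations. It also holds with $\lambda=0$ for independent Gaussian AR(1) coordinates with coefficients in $[0,1)$, which is the type of wind model used in [1]. Indeed, by Mehler's formula the eigenvalues are products of powers of these coefficients.

Throughout, we set
$$r=\rho^2,\quad \tau=\operatorname{artanh}\rho,\quad C=\cosh\eta=\frac{1-r\lambda}{1-r},\quad S=\sinh\eta>0,\quad \Lambda=\frac{C+\rho S}{C-\rho S}.$$

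### B. Local Controllers and Competitive Ratio

A *local controller* chooses $u_{t+1}$ from private randomness and, for $s\le t$, the values of $\theta_s$, $x_s$, $x_{s+1}$ and all existing derivatives of $f$ at $(x_s,u_s,\theta_s)$. It may know $\rho,M,\mathcal U,R,T$ and the inflow law. It cannot evaluate the model elsewhere. S2FO is a local controller.

We consider three settings.

1. **General:** all plants satisfying Assumption 1.
2. **Additive:** $f(x,u,\theta)=f_0(x,\theta)+B(\theta)u$, with $f_0$ possibly nonlinear.
3. **Affine:** $h(u,\theta)=h_0(\theta)+H(\theta)u$, with possibly nonlinear dynamics. Here the controller is also given the true sensitivity $H(\theta_s)$.

Fix a setting and a class of inflows. A number $\kappa$ is *achievable* if, for every $\mathcal U,R,M$ and every inflow in the class,
$$\limsup_{T\to\infty}\ \inf_{\rm controller}\ \sup_{\rm plant}\ \frac1T\Big[\mathbb E\sum_{t=1}^T\tilde J(u_t,\theta_t)-\kappa\min_{v\in\mathcal U}\mathbb E\sum_{t=1}^T\tilde J(v,\theta_t)\Big]\le0.$$
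The supremum includes all state dimensions and admissible initial states. The *minimax ratio* is the infimum of the achievable $\kappa$.

### C. Competitive Feedback Optimization

**Algorithm 1.** Given $u_1\in\mathcal U$ and $\alpha>0$, repeat:

1. Apply $u_t$ and measure $x_{t+1}$.
2. Form the compensated output $\hat y_t=(x_{t+1}-rx_t)/(1-r)$.
3. Compute
$$g_t=\nabla R(u_t)+\begin{cases}2H(\theta_t)^\top\hat y_t&\text{(affine setting)},\\[2pt] \dfrac{2\Lambda}{1-r}B(\theta_t)^\top x_{t+1}&\text{(additive setting)}.\end{cases}$$
4. Set $u_{t+1}=\Pi_{\mathcal U}(u_t-\alpha g_t)$.

The affine rule does not use $\lambda$. When $R=0$, the additive rule needs neither $\rho$ nor $\lambda$, because its coefficient only rescales the step size.

### D. Comparison with Closely Related Algorithms

*Sequential feedback optimization.* For the present cost, S2FO uses
$$g_t=\nabla R(u_t)+2\big[(I-\nabla_xf)^{-1}\nabla_uf\big]^\top x_t.$$
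The additive rule drops the matrix inverse and uses the next measurement.

*One-step differentiation.* Dropping this inverse is known as Jacobian-free backpropagation [6] or one-step differentiation [7]. Those works evaluate the derivative at or near the fixed point. Here the map changes after every iteration, and the state need not approach any of the fixed points.

*Fixed-point localization.* One step of a contraction confines its fixed point to a ball with center $\hat y_t$. This fact is used in fixed-point computation [8]. We use the center as a feedback signal for a changing map.

*Competitive control.* Competitive control [9] compares realized costs with those of a clairvoyant controller. Our cost is evaluated at steady states that the controller never observes.

## III. Main Results

Fix a deterministic comparator sequence $v_t\in\mathcal U$, such as the moving optimum of [1]. Put
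$$h_t=h(u_t,\theta_t),\qquad z_t=h(v_t,\theta_t),\qquad \Delta_T=\sum_{t<T}|v_{t+1}-v_t|.$$
For random sequences, let $\langle a,b\rangle_T=\mathbb E\sum_{t\le T}a_t^\top b_t$, with norm $\|\cdot\|_T$. Write $x_t^+=x_{t+1}$ and $X=\|x^+\|_T$. Implied constants may depend on $\rho,\lambda,M,\mathcal U,R$, but not on the state dimension.

The inflow contributes an error term $\mathcal E_T$. In case (A), $\mathcal E_T=1$. In case (M),
$$\mathcal E_T=\min_{k\ge1}\Big\{k+k\sum_{t<T}\mathbb E|u_{t+1}-u_t|+T\beta(k)\Big\}+\Delta_T+W_T,$$
where
$$W_T=\sum_{t<T}\int\sup_u\big|h(u,m_{t+1}+\sigma_{t+1}\xi)-h(u,m_t+\sigma_t\xi)\big|\,\pi(d\xi).$$
Unlike $V_T$, the term $W_T$ measures only the drift of the inflow statistics. It vanishes when $m_t$ and $\sigma_t$ are constant.

### A. Preliminary Results

The first lemma expresses contraction in terms of the compensated output.

**Lemma III.1.** Under Assumption 1, let $s_t=f(z_t,u_t,\theta_t)$. Then
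$$\|h\|_T^2+X^2\le2\langle\hat y,h\rangle_T+O(1),\tag{2}$$
$$\frac{\|s\|_T^2-r\|z\|_T^2}{1-r}+X^2\le2\langle\hat y,z\rangle_T+\frac{2\langle x^+,s-z\rangle_T}{1-r}+O(1).\tag{3}$$

The second lemma limits the correlation between $\hat y$ and the steady states. It is the only part of the upper bounds that uses the inflow model.

**Lemma III.2.** Under Assumptions 1 and 2, fix $c>0$ and $\gamma\in[0,1]$, and let $\varphi=\gamma h+(1-\gamma)z$. For every causal input sequence,
$$2\langle\hat y,\varphi\rangle_T\le cX^2+\frac{C^2}{c}\|\varphi\|_T^2+O_c(\mathcal E_T).\tag{4}$$

### B. Competitive Upper Bounds

**Theorem III.3.** Suppose Assumptions 1 and 2 hold.

(i) Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^T\tilde J(u_t,\theta_t)\le\kappa\,\mathbb E\sum_{t=1}^T\tilde J(v_t,\theta_t)+O\Big(\frac{1+\Delta_T}{\alpha}+\alpha T+\mathcal E_T\Big),\tag{5}$$
with $\kappa=\cosh^2\eta$ in the affine setting and $\kappa=\cosh^2(\eta+\tau)$ in the additive setting.

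(ii) In the general setting, there is a randomized local controller that satisfies (5) for every constant comparator, with $\kappa=e^{4\eta}$ and remainder $o(T)+O(W_T)$. The $o(T)$ term is uniform over plants.

Take $\alpha=\sqrt{(1+\Delta_T)/T}$. For arbitrary inflow, the remainder in (5) is $O(\sqrt{T(1+\Delta_T)})$. If $\beta$ decays geometrically, as it does for AR(1) wind, the remainder is $O(\sqrt{T(1+\Delta_T)}\log T+W_T)$. The fluctuations need not decay.

### C. Exact Minimax Ratios

We now show that none of the three constants can be improved.

**Theorem III.4.** Consider any of the following inflow classes:

- **(a)** all inflows, with $\lambda=-1$;
- **(b)** all inflows $\theta_t=\xi_t$ satisfying (M), for a given $\lambda\in(-1,0)$;
- **(c)** a single i.i.d. inflow with a density, or a single stationary nondegenerate Gaussian AR(1) inflow as in Section II-A, with $\lambda=0$.

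The minimax ratios are
$$\boxed{\ \kappa_{\rm general}=e^{4\eta},\qquad \kappa_{\rm additive}=\cosh^2(\eta+\tau),\qquad \kappa_{\rm affine}=\cosh^2\eta.\ }$$

The plants in the lower bounds are smooth, with bounded derivatives. Their costs $\tilde J(\cdot,\theta)$ are convex quadratics that do not depend on $\theta$, so the optimum does not move. In cases (a) and (b), the plants do not depend on the horizon. In case (c), their dimension and their derivative bounds may grow with $T$. Thus (c) determines the best guarantee that is uniform over plants, and makes no claim about the limit for one fixed plant.

**Remark 1.** The hard plants for the last two settings have both additive inputs and affine steady-state maps. On that common class, the ratio is $\cosh^2\eta$ when the true sensitivity is supplied and $\cosh^2(\eta+\tau)$ when it is not. Replacing the true sensitivity by linearizations along the trajectory therefore adds exactly $\tau$ to $\eta$.

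## IV. Examples and Numerical Values

### A. Values of the Ratios

The table evaluates Theorem III.4, with the values at $\rho=1/2$ in parentheses.

| Setting | Arbitrary inflow | I.i.d. or AR(1) inflow |
|---|---|---|
| General | $\left(\frac{1+\rho}{1-\rho}\right)^4$ (81) | $\left(\frac{1+\rho\sqrt{2-\rho^2}}{1-\rho^2}\right)^4$ (24.08) |
| Additive | $\frac{(1+3\rho^2)^2}{(1-\rho^2)^3}$ (7.26) | $\frac{(1+\rho^2\sqrt{2-\rho^2})^2}{(1-\rho^2)^3}$ (4.20) |
| Affine | $\left(\frac{1+\rho^2}{1-\rho^2}\right)^2$ (2.78) | $\frac1{(1-\rho^2)^2}$ (1.78) |

### B. Comparison with S2FO

**Proposition IV.1.** There are linear plants, both additive and affine, with optimal cost zero and the following properties.

(i) For each $\rho\in(0,1)$, there is a scalar example with i.i.d. inflow on which S2FO has expected cumulative cost at least $(1/4-o(1))T$, for every constant step size $\alpha=o(1/\log T)$.

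(ii) For each $\rho\in(1/\sqrt2,1)$, there is an example with periodic inflow on which S2FO has cumulative cost $T$ for every step-size sequence. This remains true if S2FO uses $x_{t+1}$ in place of $x_t$.

Part (i) covers the step size $T^{-1/2}$ prescribed in [1] for a fixed optimum. With that step size, both rules of Algorithm 1 have expected cumulative cost $O(\sqrt T)$ on these examples. There is no conflict with the bound in [1], since $V_T$ is linear here.

## V. Conclusion

When the inflow prevents a contractive plant from settling, feedback can still guarantee a fixed multiple of the optimal steady-state cost. The best multiple is determined by the contraction factor, the bottom of the inflow spectrum, and what is known about the action of the input.

The results concern a quadratic penalty on the full state, in the norm in which the plant contracts. They do not cover the total-power cost simulated in [1]. Remark 2 in the Appendix shows that, for general plants, a cost that sees only one state coordinate admits no finite ratio. We also do not claim that the upper bounds are tight for $\lambda>0$.

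## Appendix

Contraction gives $|x_{t+1}|\le\rho|x_t|+(1+\rho)M$. Hence $|x_t|\le M(1+\rho)/(1-\rho)$, and the vectors $g_t$ in Algorithm 1 are uniformly bounded.

### A. Proofs in Section III-A

**Proof of Lemma III.1.** Expanding $|x_{t+1}-s_t|^2\le r|x_t-z_t|^2$ gives
$$|s_t|^2-r|z_t|^2+|x_{t+1}|^2-r|x_t|^2\le2(1-r)\hat y_t^\top z_t+2x_{t+1}^\top(s_t-z_t).$$
Moreover, $\mathbb E\sum_t(|x_{t+1}|^2-r|x_t|^2)\ge(1-r)X^2-rM^2$. Summing and dividing by $1-r$ proves (3). The same calculation with both $z_t$ and $s_t$ replaced by the fixed point $h_t$ proves (2). ∎

**Proof of Lemma III.2.** In case (A), $C=(1+r)/(1-r)$. By Cauchy–Schwarz,
$$|\hat y_t|^2\le\frac{1+r}{(1-r)^2}\big(|x_{t+1}|^2+r|x_t|^2\big),$$
so $\|\hat y\|_T^2\le C^2X^2+O(1)$. Young's inequality gives (4).

In case (M), let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_t$ and the controller's random seed. Define
$$\Phi_t(u,\xi)=\gamma h(u,m_t+\sigma_t\xi)+(1-\gamma)h(v_t,m_t+\sigma_t\xi),\qquad \Psi_t=\frac{(I-rP)\Phi_t}{1-r},$$
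where $P$ acts on $\xi$. Then $\varphi_t=\Phi_t(u_t,\xi_t)$, and summation by parts gives
$$(1-r)\langle\hat y,\varphi\rangle_T=\sum_{t<T}\mathbb E\,x_{t+1}^\top(\varphi_t-r\varphi_{t+1})+O(1).$$
Replacing $\varphi_{t+1}$ by $\Phi_t(u_t,\xi_{t+1})$ changes this sum by
$$O\Big(\sum_{t<T}\mathbb E|u_{t+1}-u_t|+\Delta_T+W_T\Big).$$
Both $x_{t+1}$ and $u_t$ are $\mathcal F_t$-measurable. By the Markov property, $\Phi_t(u_t,\xi_{t+1})$ may therefore be replaced by $P\Phi_t(u_t,\xi_t)$ inside the expectation. Young's inequality now yields
$$2\langle\hat y,\varphi\rangle_T\le cX^2+\frac1c\sum_{t\le T}\mathbb E|\Psi_t(u_t,\xi_t)|^2+O(\mathcal E_T).\tag{6}$$

Let $D_t=|\Psi_t|^2-C^2|\Phi_t|^2$. These functions are uniformly bounded and uniformly Lipschitz in $u$. The self-adjoint operator $(I-rP)/(1-r)$ has spectrum in $[1,C]$, so
$$\int D_t(u,\xi)\,\pi(d\xi)\le0\quad\text{for every }u.$$
For $t>k$, replace $u_t$ by $u_{t-k}$ and condition on $\mathcal F_{t-k}$. This gives
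$$\mathbb ED_t(u_t,\xi_t)\le O\big(\mathbb E|u_t-u_{t-k}|+\beta(k)\big).$$
The first $k$ terms contribute $O(k)$. Summing and minimizing over $k$ gives $\sum_t\mathbb ED_t(u_t,\xi_t)\le O(\mathcal E_T)$. Substitution into (6) proves (4). ∎

### B. Proofs in Section III-B

**Proof of Theorem III.3.** We start with the projected-gradient estimate of [10]. Let $D$ be the diameter of $\mathcal U$. Nonexpansiveness of the projection gives
$$2\alpha g_t^\top(u_t-v_t)\le|u_t-v_t|^2-|u_{t+1}-v_t|^2+\alpha^2|g_t|^2.$$
Also, $|u_{t+1}-v_{t+1}|^2-|u_{t+1}-v_t|^2\le2D|v_{t+1}-v_t|$. Hence
$$\langle g,u-v\rangle_T\le\Omega_T:=O\big((1+\Delta_T)/\alpha+\alpha T\big).\tag{7}$$
Put $\mathcal R=\mathbb E\sum_t(R(u_t)-R(v_t))$. Since $R\ge0$ and $\kappa\ge1$, part (i) follows once we prove
$$\mathcal R+\|h\|_T^2\le\kappa\|z\|_T^2+\Omega_T+O(\mathcal E_T).\tag{8}$$

*Affine setting.* Here $H(\theta_t)(u_t-v_t)=h_t-z_t$. Convexity of $R$ and (7) give $\mathcal R+2\langle\hat y,h-z\rangle_T\le\Omega_T$. Adding (2), we obtain
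$$\mathcal R+\|h\|_T^2+X^2\le2\langle\hat y,z\rangle_T+\Omega_T+O(1).$$
Lemma III.2 with $\gamma=0$ and $c=1$ proves (8) with $\kappa=C^2$.

*Additive setting.* Here $s_t-z_t=B(\theta_t)(u_t-v_t)$. With $\Gamma=2\langle x^+,s-z\rangle_T$, inequality (7) gives
$$\mathcal R+\frac{\Lambda\Gamma}{1-r}\le\Omega_T.\tag{9}$$
We combine the contraction inequalities among the three points $x_t,h_t,z_t$, in the spirit of performance estimation [11]. Set
$$\nu=\frac{\rho}{S(C+\rho S)},\qquad Q=r+(1-r)C^2=C^2-rS^2.$$
Add $\nu$ times (2) to (3), and apply Lemma III.2 with $c=1$ and $\gamma=\nu/(1+\nu)$. The terms in $X^2$ cancel. Using the identity
$$\frac{\|\nu h+z\|_T^2}{1+\nu}=\nu\|h\|_T^2+\|z\|_T^2-\frac{\nu}{1+\nu}\|h-z\|_T^2,$$
we get
$$L:=\frac{\|s\|_T^2}{1-r}+\frac{C^2\nu}{1+\nu}\|h-z\|_T^2\le\nu S^2\|h\|_T^2+\frac{Q\|z\|_T^2+\Gamma}{1-r}+O(\mathcal E_T).\tag{10}$$

The remaining contraction inequality is $|h_t-s_t|\le\rho|h_t-z_t|$. It implies $\|h\|_T\le\|s\|_T+\rho\|h-z\|_T$. By Cauchy–Schwarz,
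$$\|h\|_T^2\le\Big(1-r+\frac{r(1+\nu)}{C^2\nu}\Big)L=\frac{r+Q\nu}{C^2\nu}L.$$
Our choice of $\nu$ gives $r+Q\nu=\rho C/S$, and therefore
$$\frac{C^2\nu}{r+Q\nu}-\nu S^2=\frac{\nu S(C-\rho S)}{\rho}=\frac1\Lambda.$$
Thus (10) yields
$$\|h\|_T^2\le\frac{\Lambda Q}{1-r}\|z\|_T^2+\frac{\Lambda\Gamma}{1-r}+O(\mathcal E_T).$$
Finally, $\Lambda Q/(1-r)=(C+\rho S)^2/(1-r)=\cosh^2(\eta+\tau)$. Together with (9), this proves (8).

*General setting.* Combine (2) with Lemma III.2 for $\gamma=1$, first with $c=Ce^{\eta}$ and then with $c=Ce^{-\eta}$. Since $Ce^{\eta}-1=Se^{\eta}$ and $1-Ce^{-\eta}=Se^{-\eta}$, every causal input sequence satisfies
$$\|h\|_T^2\le e^{2\eta}X^2+O(\mathcal E_T),\qquad X^2\le e^{2\eta}\|h\|_T^2+O(\mathcal E_T).\tag{11}$$

We minimize the observed loss $\ell_t=R(u_t)+e^{2\eta}|x_{t+1}|^2$ by the batching method of [12]. Let $N=\lceil T^{1/4}\rceil$. Choose $N$ points of $\mathcal U$ whose covering radius tends to zero, and use Exp3 to select one point for each block of $N$ steps. For $n$ rounds, $N$ actions and possibly adaptive losses in $[0,1]$, the expected regret of Exp3 against each fixed action is at most $\sqrt{2nN\log N}$ [13, Thm. 3.1].

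Condition on the inflow. Define the block loss of an action $v$ as the loss from holding $v$ throughout the block, starting at the actual state. Let $x^v$ be the trajectory obtained by holding $v$ from time one. By contraction, this block loss differs by $O(1)$ from the corresponding loss along $x^v$. There are $O(T^{3/4})$ blocks, and block losses are $O(N)$. Hence, for every grid point $v$,
$$\mathbb E\sum_t\ell_t\le\mathbb E\sum_t\big(R(v)+e^{2\eta}|x^v_{t+1}|^2\big)+O(T^{3/4}\sqrt{\log T}).$$

The input path length is $O(T^{3/4})$, so $k=\lceil T^{1/8}\rceil$ gives $\mathcal E_T\le o(T)+W_T$. Apply the first inequality in (11) to the controller and the second to the constant input $v$. This gives the factor $e^{4\eta}$ for grid points. Lipschitz continuity of $\tilde J$ in $u$ extends it to all $v\in\mathcal U$. ∎

### C. Proofs in Section III-C

**Proof of Theorem III.4.** Theorem III.3 gives the upper bounds. For the lower bounds, we take $R=0$ and construct plants that produce identical observations but have different optimizers.

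Fix $\varrho\in(0,\rho)$. In this proof, $r,C,S,\eta,\tau,\Lambda$ are computed from $\varrho$ instead of $\rho$. We let $\varrho\uparrow\rho$ at the end.

*Step 1: labeling the inflow.* We need a finite graph without loops and unit vectors $y_i$, indexed by its vertices, such that
$$y_i^\top y_j=\lambda\quad\text{whenever }i\sim j.$$
This is a vector coloring in the sense of [14]. We also need a labeling of inflow values by vertices such that, with probability at least $1-1/T$, the labels of $\theta_0,\dots,\theta_T$ form a walk in the graph. Call this event $\mathcal G$.

In case (a), take two labels with $y_2=-y_1$ and an alternating inflow.

In case (b), take the stationary random walk on the Kneser graph. Its vertices are the $k$-subsets of an $n$-set, with $n>2k$, and disjoint sets are adjacent. The walk is reversible, irreducible and aperiodic, and its least eigenvalue is $-k/(n-k)$ [15]. The centered and normalized indicator vectors of disjoint sets have this same inner product. These values approach any $\lambda\in(-1,0)$ from above. By continuity of the ratios, we may assume $\lambda=-k/(n-k)$.

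In case (c), take a complete graph and orthonormal vectors $y_i$. The first coordinate of the inflow has no atoms, and its consecutive values differ almost surely. We can therefore choose finitely many short, disjoint closed intervals such that, with probability at least $1-1/T$, all $T+1$ values lie in their interiors and consecutive values lie in different intervals. These intervals define the labels.

In all cases, $x_1=y_j$, where $j$ is the label of $\theta_0$. If $\theta_0$ has no label, set $x_1=0$. We first define a map $f_i(x,u)$ for each label $i$.

*Step 2: general plants.* Let $\mathcal U$ be the probability simplex in $\mathbb R^p$. For plant $q\in\{1,\dots,p\}$, put
$$a_q(u)=e^{\eta}(1-u_q)+e^{-\eta}u_q,\qquad h=a_q(u)y_i.$$
Since $a_q\in[e^{-\eta},e^\eta]$, we have $a_q^2+1\le2Ca_q$. This is equivalent to
$$|h-y_i|\le\varrho|h-y_j|\qquad(j\sim i).$$
The distance $|h-y_j|$ is at least one and is the same for all neighbors $j$.

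Choose a smooth function $\chi$ that equals one near zero, vanishes on a neighborhood of $[1,\infty)$, and satisfies $|\chi'|\le\rho/\varrho$. Define
$$f_i^q(x,u)=y_i+\chi\Big(\frac{|x-h|}{|y_j-h|}\Big)(h-y_i).\tag{12}$$
This map is smooth and $\rho$-Lipschitz in $x$, and its fixed point is $h$. For every $q$, it equals $y_i$ near each point $(y_j,u)$ with $j\sim i$.

Each plant has optimal cost $e^{-2\eta}$. For every input, convexity gives
$$\frac1p\sum_qa_q(u)^2\ge\Big(e^{\eta}-\frac{e^{\eta}-e^{-\eta}}p\Big)^2.\tag{13}$$
The ratio of this bound to the optimal cost tends to $e^{4\eta}$ as $p\to\infty$.

*Step 3: steady states for the structured plants.* Let $\mathcal U=[-1,1]$. Define constants $b,\omega$ and an affine curve $w(u)\in\mathbb R^2$ as follows:
$$\begin{aligned}
&\text{affine:}&&b=1-r,&&\omega=\tanh\eta,&&w(u)=(1/C,\ u+\omega);\\
&\text{additive:}&&b=\sqrt{1-r},&&\omega=\tanh(\eta+\tau),&&w(u)=\frac{(1+\varrho u,\ b(S+Cu))}{C-\varrho S}.
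\end{aligned}$$
Put $s(u)=w(u)-(0,bu)$. In both cases $w_1(u)>0$, and we claim that
$$|w(u)|^2=|w(0)|^2(1+2\omega u+u^2),\qquad |s'|\le\varrho|w'|,\tag{14}$$
$$|s(u)|^2-r|w(u)|^2+1-r\le2(1-r)Cw_1(u).\tag{15}$$

In the affine case, $|w(0)|=1$ and $s(u)=(1/C,\omega+ru)$. Thus (14) holds, and $|s|^2-r|w|^2=(1-r)(1-ru^2)$ gives (15).

In the additive case, $\omega=(S+\varrho C)/(C+\varrho S)$. Direct substitution gives
$$s(u)=(1+\varrho u)w(0),\qquad |w(0)|^2=|w'|^2=\Lambda,\qquad w(0)^\top w'=\Lambda\omega.$$
These identities prove (14), and they show that
$$|s|^2-r|w|^2=\Lambda\big(1-r+2\varrho(1-\varrho\omega)u\big).$$
Since $\Lambda+1=2C/(C-\varrho S)$ and $\Lambda(1-\varrho\omega)=(1-r)C/(C-\varrho S)$, relation (15) holds with equality.

*Step 4: realizing these steady states.* Enlarge the state space by orthonormal vectors $d_i$, one per label, orthogonal to all $y_j$. For label $i$, regard $w(u)$ and $s(u)$ as vectors in the plane with basis $(y_i,d_i)$. Set
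$$Z_1=\{w(u):|u|\le1\},\qquad Z_2=\{y_j+bu'd_j:\ j\sim i,\ |u'|\le1\}.$$
These compact sets are disjoint, because the $y_i$-coordinate is positive on $Z_1$ and equals $\lambda\le0$ on $Z_2$.

Define $\psi(w(u))=s(u)$ on $Z_1$ and $\psi=y_i$ on $Z_2$. By (15) and $(1-r)C=1-r\lambda$,
$$|s(u)-y_i|^2\le r|w(u)-y_j|^2\le r|w(u)-y_j-bu'd_j|^2.$$
Together with (14), this shows that $\psi$ is $\varrho$-Lipschitz on $Z_1\cup Z_2$.

Extend $\psi$ as a constant near $Z_2$. Near $Z_1$, extend it affinely by first projecting onto the line through $Z_1$. Set it to zero outside a large ball. Since $\varrho<\rho$ and the two sets have positive distance, the result is $\rho$-Lipschitz if the neighborhoods are small enough and the ball is large enough.

Kirszbraun's theorem [16] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Apply it, and then convolve with an even mollifier of small support. The resulting $\psi$ is smooth, compactly supported and $\rho$-Lipschitz. It is unchanged near $Z_1\cup Z_2$, since such a convolution preserves affine maps. Thus
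$$f_i^+(x,u)=\psi(x)+bu\,d_i$$
has steady state $w(u)$.

Repeat the construction with $(d_i,u)$ replaced by $(-d_i,-u)$ to obtain $f_i^-$. Both maps equal $y_i+bu\,d_i$ near $Z_2$. In the affine case, both also have the true sensitivity $d_i$. Their costs are
$$\tilde J^\pm(u)=|w(0)|^2(1\pm2\omega u+u^2).\tag{16}$$
Each has minimum $|w(0)|^2(1-\omega^2)$, while their average is at least $|w(0)|^2$ at every input. The ratio $1/(1-\omega^2)$ equals $\cosh^2\eta$ in the affine case and $\cosh^2(\eta+\tau)$ in the additive case.

*Step 5: dependence on the inflow.* In cases (a) and (b), the inflow takes finitely many values. We set $f=f_i$ on a neighborhood of the value with label $i$.

In case (c), let $O_i$ be the orthogonal map that swaps $y_1$ with $y_i$ and $d_1$ with $d_i$. We include the vectors $d_i$ for the plants of Step 2 as well. Each $O_i$ has determinant one. Hence there is a smooth orthogonal matrix function $O(\theta)$ of the first inflow coordinate that equals $O_i$ on interval $i$ and has compactly supported derivative. Using the same $O$ for all plants in a family, define
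$$f(x,u,\theta)=O(\theta)f_1(O(\theta)^\top x,u).$$
This preserves contraction, the additive and affine structures, and the costs. On interval $i$, the map has the properties required of $f_i$ above. In all three cases, $M$ can be chosen independently of $T$.

*Step 6: indistinguishability.* Fix an inflow realization in $\mathcal G$ and the controller's random seed. By induction on $t$, all plants in a family produce the same inputs and states. If $i$ is the label at time $t$, the next state is $y_i$ for Step 2 and $y_i+bu_td_i$ for Step 4. The plants agree on a neighborhood of every visited point, so all observed derivatives agree. In the affine setting, the supplied sensitivities agree too.

We may therefore average over the plants and use (13) or (16) at every time. Costs are nonnegative and $\Pr(\mathcal G)\ge1-1/T$. Hence, for every controller, some plant has expected cumulative cost at least $T-1$ times the corresponding per-step lower bound. Letting $\varrho\uparrow\rho$, and $p\to\infty$ in Step 2, completes the proof. ∎

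**Remark 2.** Suppose the cost is $(e^\top h)^2$ for a fixed unit vector $e$. Take all $y_i$ orthogonal to $e$, and use (12) with $h=y_i+\varrho(1-u_q)e$. The inequality $|h-y_i|\le\varrho|h-y_j|$ still holds, so the plants remain indistinguishable. Each has optimal cost zero, but their average cost is at least $\varrho^2(1-1/p)^2$ at every input. Hence no finite ratio is achievable for this cost in the general setting.

### D. Proofs in Section IV

**Proof of Proposition IV.1.** In both examples, $\mathcal U=[-1,1]$, $R=0$ and $u_1=1$.

(i) Let the $\theta_t$ be independent fair signs, let $x_1=0$, and take
$$x_{t+1}=\rho\theta_tx_t+B(\theta_t)u_t,\qquad B(1)=1,\quad B(-1)=-(1+\rho).$$
The sensitivities are $H(1)=1/(1-\rho)$ and $H(-1)=-1$, and S2FO computes them exactly. We have $\tilde J(u,\theta)\ge u^2$ and $\tilde J(0,\theta)=0$.

The means $\bar H=\rho/(2(1-\rho))$ and $\bar B=-\rho/2$ have opposite signs. With $c_0=-2\bar H\bar B>0$, the S2FO direction is
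$$g_t=2H(\theta_t)x_t=-c_0u_t+\zeta_t+2\bar H(x_t-x_{t+1}),$$
where
$$\zeta_t=2(H(\theta_t)-\bar H)x_t+2\bar H(x_{t+1}-\bar Bu_t)$$
is a bounded martingale difference.

Suppose the input first falls below $1/2$ at time $t_2\le T$, and let $t_1<t_2$ be the last earlier time at which it equals one. For small $\alpha$, the projection is inactive between these times. Therefore
$$\sum_{t=t_1}^{t_2-1}\zeta_t\ge\frac1{2\alpha}+\frac{c_0}{2}(t_2-t_1)-O(1).$$
For fixed $t_1,t_2$, Azuma's inequality bounds the probability of this event by $e^{-c_1/\alpha}$, with $c_1>0$. The union bound gives $T^2e^{-c_1/\alpha}=o(1)$. Thus, with probability $1-o(1)$, every step costs at least $1/4$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$. Let $a=\rho/\sqrt2\in(1/2,1)$, $A=a(1+\mathrm i)$ and $\theta_t=\mathrm i^t$, and take
$$f(x,u,\theta)=Ax+(1-A)\theta u.$$
Then $h=\theta u$ and $\tilde J=u^2$. For $u\equiv1$, the plant has the trajectory $x_t=G\theta_t$, where
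$$G=\frac{1-A}{\mathrm i-A}=\frac{-2a(1-a)+\mathrm i(2a-1)}{a^2+(1-a)^2}.$$
Start on this trajectory. The S2FO direction is $2\operatorname{Re}G<0$. If $x_{t+1}$ is used instead, it is $2\operatorname{Re}(\mathrm iG)<0$. In either case, the projection keeps $u_t=1$ forever. ∎
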